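# The Limits of Scalable Fisher Discriminant Analysis: Local Lower Bounds at Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for Fisher linear discriminant analysis (LDA) multiply the data matrix by the class means and by random vectors, and then solve a small reduced problem. We ask whether any randomized adaptive algorithm can exploit the spectrum of the data better than conjugate gradients (CG) does. We count exact matrix-vector products, and we take the worst case over data sets with given labels and a given spectrum.

Suppose that a two-class algorithm attains a fraction $1-\varepsilon$ of the optimal objective with $K$ products, where $\varepsilon\le(44(K+2))^{-2}$. If every eigenvalue is repeated, CG does the same with $2K+2$ products. For an arbitrary spectrum, CG needs at most $4K+6$ products, provided that the competitor also works after a rank-one downdate of the scatter matrix. Larger $\varepsilon\le 1/2$ costs a factor $O(\log K)$. Neither statement assumes anything about the dimension, the condition number or the eigenvalue gaps.

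We also obtain constant-factor optimality for many classes, at high accuracy and under the same downdate condition, when the eigenvalues are distinct. For estimating the two-class objective when the eigenvalues lie in a given set, we determine the minimax error up to a factor $2K+2$, in dimension at least $2K+2$. The main tool is an exact identity: the behavior of a $K$-product algorithm is a polynomial of degree $K$ in the location of a deleted pair of singular values.

## 1. Introduction

Exact LDA requires a factorization of the data matrix, which is too expensive for large problems. Two-stage methods avoid it by first choosing a small subspace. PCA+LDA uses principal components (Belhumeur et al., 1997), and LDA/QR uses the class means (Ye & Li, 2005). Tu et al. (2014) combined the two, computed the principal components by a randomized SVD (Halko et al., 2011), and bounded the fraction of the Fisher objective that is retained. Later randomized solvers converge to the exact solution (Chowdhury et al., 2018; Chen et al., 2025a).

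These methods rely on the idea that random vectors reveal spectral structure that makes the problem cheaper. Whether they do is not a question about the worst matrix with a given condition number. It must be answered separately for each spectrum, and against algorithms designed for that spectrum. Existing lower bounds for randomized algorithms do not give such an answer.

In this paper we give one, up to the uncertainty of a rank-one downdate. We show that a single classical quantity, the minimax polynomial error on the spectrum, limits all randomized adaptive algorithms. The same quantity governs CG, which starts from the class means and uses no randomness. For two classes, therefore, no use of random vectors saves more than a constant factor in products at high accuracy. Our hard instances occupy only about $2K$ dimensions, so the result remains meaningful when $K$ is proportional to the rank.

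Section 2 sets up the problem and reviews earlier work. Section 3 states the lower bounds and the matching algorithms. Section 4 compares them with known results, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2. The Fisher Discriminant Analysis

### 2.1. Linear Discriminant Analysis

Consider $n$ observations in $\mathbb R^p$ from $m\ge2$ classes, and put $q=m-1$. Let $H\in\mathbb R^{p\times n}$ contain the centered observations divided by $\sqrt n$. Thus $H\mathbf e=0$, where $\mathbf e$ is the all-ones vector.

Let $Y\in\mathbb R^{n\times q}$ be an orthonormal basis of the vectors that are constant on each class and orthogonal to $\mathbf e$. The total scatter matrix is $S=HH^T$. The between-class scatter matrix is $BB^T$, where $B=HY$.

Write $\Pi_A$ for the orthogonal projector onto the range of $A$. The Fisher objective and its maximum are

$$J(G)=\operatorname{trace}\big((G^TSG)^\dagger G^TBB^TG\big)=\|\Pi_{H^TG}Y\|_F^2,\qquad J^*=\|\Pi_{H^T}Y\|_F^2 .$$

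The *loss* of $G$ is $1-J(G)/J^*$, or zero if $J^*=0$.

A *product* is an exact evaluation of $Hv$ or $H^Tu$. An algorithm knows the labels and accesses $H$ only through products. It may be randomized and adaptive, and its other computations are unrestricted measurable operations. It *solves a class of data sets to loss $\varepsilon$* if, on each member, it returns $G\in\mathbb R^{p\times q}$ with loss at most $\varepsilon$ with probability at least $1/2$.

Fix the labels, and fix a multiset $\Lambda$ of $s\le\min(p,n-1)$ positive numbers. We use two classes of data sets.

- $\mathcal D(\Lambda)$ contains those whose total scatter matrix has nonzero spectrum $\Lambda$.
- $\mathcal D^-(\Lambda)$ contains those whose total scatter matrix is $S_0-ww^T$, where $S_0$ has nonzero spectrum $\Lambda$ and the downdate neither changes the rank nor creates a new eigenvalue.

Taking $w=0$ shows that $\mathcal D(\Lambda)\subset\mathcal D^-(\Lambda)$. An algorithm may be tailored to $\Lambda$ in any way.

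### 2.2. Two-stage Methods

Given a first-stage matrix $Z$, the second stage returns a matrix $G$ with $q$ columns and $J(G)=J(Z)$. Let $\mathcal K_t(S,B)$ be the range of $[B,SB,\dots,S^{t-1}B]$. If the range of $Z$ contains this space, then every polynomial $P$ with $\deg P\le t$ and $P(0)=1$ satisfies

$$J^*-J(Z)\le\big\|(I-\Pi_{S^{1/2}Z})\,P(S)\,(S^{\dagger})^{1/2}B\big\|_F^2 .\tag{1}$$

Since $\|(S^\dagger)^{1/2}B\|_F^2=J^*$, the loss is at most $E_t(\Lambda)^2$, where

$$E_d(\Lambda)=\min_{\deg P\le d,\ P(0)=1}\ \max_{\lambda\in\Lambda}|P(\lambda)| .$$

For a set $X$ of $d+1$ positive numbers, define the Lagrange weights

$$\ell_x^X=\prod_{y\in X\setminus\{x\}}\frac{y}{y-x}.$$

They satisfy $P(0)=\sum_{x\in X}\ell^X_xP(x)$ whenever $\deg P\le d$. The next fact is classical linear programming duality (see Greenbaum, 1979).

**Lemma 1.** *If $\Lambda$ has at most $d$ distinct values, then $E_d(\Lambda)=0$. Otherwise*

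$$E_d(\Lambda)=\max_X\Big(\sum_{x\in X}|\ell_x^X|\Big)^{-1},$$

*where $X$ ranges over the sets of $d+1$ distinct values of $\Lambda$.*

We call a maximizing set $X$ *extremal*.

### 2.3. Earlier Lower Bounds

Nemirovsky (1992) showed that Krylov methods are optimal up to a constant factor among *deterministic* algorithms on orthogonally invariant classes. His adversary must know the next query, so the argument does not cover random vectors.

For randomized algorithms, Braverman et al. (2020) proved a lower bound that is linear in the dimension. It uses the special conditional structure of Wishart matrices and applies to their spectrum.

Chewi et al. (2023) simulated $K$ adaptive products by a block Krylov method with order $K^2$ products. Dereziński et al. (2026) and Shamir (2026) used such simulations to obtain the optimal dependence on the condition number. The quadratic overhead is harmless when one is free to choose a very large dimension. For a prescribed spectrum it is not, since the simulation can exhaust the whole space once $K^2$ exceeds the rank.

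## 3. Methodology

### 3.1. Theoretical Analysis

Let $X$ be a set of $d+1$ positive numbers, with $d\ge1$, and let $D=2d+2$. For $z\in X\cup\{0\}$, let $\Delta_z$ be the $D\times D$ diagonal matrix that lists every element of $(X\cup\{0\})\setminus\{z\}$ twice. Put

$$H_z=U\Delta_z^{1/2}V^T,$$

where $U$ and $V$ are independent Haar orthogonal matrices. The matrix $H_0$ is invertible. Each $H_x$ with $x\in X$ has a uniformly distributed two-dimensional kernel.

**Theorem 1.** *Let $\varphi$ be the bounded real output of any randomized adaptive algorithm that makes at most $d$ products. Then*

$$\mathbb E\,\varphi(H_0)=\sum_{x\in X}\ell_x^X\ \mathbb E\,\varphi(H_x).$$

Equivalently, the $d+2$ numbers $\mathbb E\,\varphi(H_z)$ lie on a polynomial in $z$ of degree at most $d$.

Bounding query complexity through the degree of an acceptance probability is the polynomial method of complexity theory (Beals et al., 2001). Here the variable is a spectral location. For a single Krylov sequence, the identity reduces to the linear relation among simplex splines (Micchelli, 1980). Splines also describe the corners of complex Hermitian matrices with a given spectrum (Olshanski, 2013). The point of Theorem 1 is that one identity holds for all algorithms, however they mix their random vectors.

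An algorithm that solves LDA on $H_0$ represents the labels accurately by the data, and this can be checked with $q$ more products. On $H_x$ such a representation almost never exists, because the labels have a component in the kernel. This gives our main result.

**Theorem 2.** *Consider an algorithm that makes at most $K$ products, and put $d=K+q$.*

*(a) If it solves $\mathcal D(\Lambda)$ to loss $\varepsilon$, and $\Lambda_2$ is the set of repeated values of $\Lambda$, then*

$$E_d(\Lambda_2)\le4\,\big(11(d+1)\varepsilon\big)^q .$$

*(b) If it solves $\mathcal D^-(\Lambda)$ to loss $\varepsilon$, then, with no assumption on $\Lambda$,*

$$E_{2d+1}(\Lambda)\le16(d+1)\big(11(d+1)\varepsilon\big)^{2q}.$$

### 3.2. The Krylov First Stage

Theorem 2 is matched by the following known method. With $r=0$ it is block CG, and with $r>0$ it is the augmented block CG studied by Chen et al. (2025a). For $r=0$ and $t=1$ it is LDA/QR.

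**Algorithm 1** Krylov first stage

**Input:** a depth $t$ and a number $r$ of random columns

1. $B\leftarrow HY$, and $\Omega\leftarrow$ a $p\times r$ standard Gaussian matrix
2. $Z\leftarrow$ an orthonormal basis of $\mathcal K_t(S,[B,\Omega])$
3. compute $H^TZ$ and solve the reduced LDA problem, obtaining $\tilde G$
4. **return** $Z\tilde G$

The algorithm makes at most $q+(2t-1)(q+r)$ products. For two classes and $r=0$ we simply call it CG. It then makes $2t$ products, and its loss is at most $E_t(\Lambda)^2$ on every member of $\mathcal D^-(\Lambda)$.

**Corollary 1.** *Let $m=2$. Suppose that some algorithm solves $\mathcal D^-(\Lambda)$ to loss $\varepsilon$ with $K$ products.*

*(a) If $\varepsilon\le(44(K+2))^{-2}$, then CG does so with $4K+6$ products.*

*(b) For any $0<\varepsilon\le1/2$, CG does so with*

$$O\Big((K+1)\Big(1+\frac{\log(K+2)}{\log(1/\varepsilon)}\Big)\Big)$$

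*products.*

*If every value of $\Lambda$ is repeated, both statements hold with $\mathcal D(\Lambda)$ in place of $\mathcal D^-(\Lambda)$, and $4K+6$ improves to $2K+2$.*

*Proof.* (a) Here $d=K+1$. Theorem 2(b) gives

$$E_{2d+1}(\Lambda)\le1936(d+1)^3\varepsilon^2\le(d+1)\varepsilon .$$

The square of the right side is at most $\varepsilon$, so CG with $t=2d+1$ suffices. In the repeated case, Theorem 2(a) gives $E_d(\Lambda)^2\le(44(d+1)\varepsilon)^2\le\varepsilon$, and $t=d$ suffices.

(b) We amplify the competitor by iterative refinement. Let $Z$ contain the directions found so far, and let $y'=Y-\Pi_{H^TZ}Y$. Then $\|\Pi_{H^T}y'\|^2=J^*-J(Z)$.

If $y'\ne0$, choose an orthogonal matrix $O$ that fixes $\mathbf e$ and maps $Y$ to $y'/\|y'\|$. The data matrix $HO$ has the same scatter matrix as $H$, so we may run the competitor on it. With conditional probability at least $1/2$, adding its output to $Z$ multiplies $J^*-J(Z)$ by at most $\varepsilon$.

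Hence $2j$ calls solve the class to loss $\varepsilon^j$, using $K'=2j(K+1)$ products. For $j\ge\max\{50,\ 4\log(K+2)/\log(1/\varepsilon)\}$ we have $\varepsilon^j\le(44(K'+2))^{-2}$, and part (a) applies. ∎

### 3.3. Generalization to Many Classes

The exponent $q$ in Theorem 2 is also the correct one. For a spectrum with distinct values, let $\kappa=\max\Lambda/\min\Lambda$ and $\delta=\min_{i\ne j}|1-\lambda_i/\lambda_j|$. If $s=1$, take $\delta=1$.

**Theorem 3.** *Suppose that the values of $\Lambda$ are distinct. On each member of $\mathcal D(\Lambda)$, with probability at least $1/2$, Algorithm 1 with $r=q$ has loss at most*

$$2^{10}\,q\,s^4t^4\,\kappa\,\delta^{-2}\,E_{qt-1}(\Lambda)^{2/q}.$$

Related gap-dependent bounds for small random blocks appear in Chen et al. (2025a;b), and a matrix polynomial approach appears in Shao (2025). We need this particular form in order to compare with Theorem 2.

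**Corollary 2.** *There is an absolute constant $c>0$ with the following property. Let the values of $\Lambda$ be distinct, and let $\varepsilon\le c\,\delta/(\kappa s^5)$. If some algorithm solves $\mathcal D^-(\Lambda)$ to loss $\varepsilon$ with $K$ products, then Algorithm 1 solves $\mathcal D(\Lambda)$ to loss $\varepsilon$ with at most $8K+12q+4$ products.*

*Proof.* Take $d=K+q$, $r=q$ and $t=\lceil(2d+2)/q\rceil$. The number of products is at most $4qt\le8K+12q+4$, and $E_{qt-1}\le E_{2d+1}$.

If $2d+2>s$, then $E_{2d+1}=0$ and we are done. Otherwise $q$, $t$ and $d+1$ are all at most $s$. Theorems 2(b) and 3 then bound the loss by $Cs^{15}\kappa\delta^{-2}\varepsilon^4$ for an absolute constant $C$. This is at most $\varepsilon$ when $c$ is small. ∎

### 3.4. Estimating the Objective

If only the number $J^*$ is wanted, the lower and upper bounds involve exactly the same number of products.

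**Theorem 4.** *Let $m=2$, let $K\ge1$, and assume that $\min(p,n-1)\ge2K+2$. Let $\Sigma$ be a finite set of positive numbers. Consider all data sets whose nonzero scatter eigenvalues lie in $\Sigma$, with any multiplicities. Let $R_K$ be the smallest worst-case value of $\mathbb E|\hat J-J^*|$ over randomized adaptive estimators $\hat J$ that make $K$ products. Then*

$$\frac{E_K(\Sigma)}{2K+2}\le R_K\le E_K(\Sigma).$$

*The upper bound is attained by a deterministic estimator that uses one Krylov sequence.*

## 4. Comparisons

Our comparisons are analytical. Throughout this section $m=2$.

**Randomized two-stage methods.** Consider the method of Tu et al. (2014) with intermediate dimension $r$, oversampling $O(r)$ and $j$ power steps. It makes $O(r(j+1))$ products. By Corollary 1, any loss that it guarantees on $\mathcal D^-(\Lambda)$ is also guaranteed by CG, with a constant factor more products at high accuracy and a logarithmic factor more in general. The same holds for any preconditioning or deflation scheme built from products.

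**Condition number bounds.** Let $\Lambda$ consist of the $K+2$ Chebyshev extreme points of $[1,\kappa]$, each taken twice. Put $\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Then $E_{K+1}(\Lambda)=1/\cosh((K+1)\omega)$, and Theorem 2(a) gives

$$\varepsilon\ge\frac{e^{-(K+1)\omega}}{44(K+2)} .$$

For even $K$, CG attains $4e^{-K\omega}$. The exponent of CG is therefore optimal among randomized algorithms already at rank $2K+4$.

**Superlinear convergence.** For clustered or unevenly distributed spectra, $E_d$ can decay much faster than the condition number predicts (Beckermann & Kuijlaars, 2001). Theorem 2 turns any lower estimate of $E_d$ into a lower bound for all algorithms. It applies even when $K$ is a constant fraction of the rank, where a simulation with quadratic overhead gives no information.

## 5. Conclusion

We have shown that, in a rank-one neighborhood of every spectrum, the worst-case number of products needed for accurate two-class LDA is within a constant factor of the number used by CG. For spectra whose values are all repeated, no neighborhood is needed.

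Two questions remain open. First, we have not removed the downdate for a simple spectrum that the algorithm knows exactly. Deleting one real eigenvalue produces the square root of a polynomial, so the proof of Theorem 1 does not apply. Second, we count products and not passes over the data. Wide random blocks can still save passes, and our bounds do not determine by how much.

## A. Proof of Theorem 1

For a finite signed measure $\nu$ on $\mathbb R^{D\times D}$, write

$$\hat\nu(M)=\int e^{i\operatorname{trace}(M^TH)}\,d\nu(H).$$

The first lemma disposes of adaptivity.

**Lemma 2.** *Suppose that $\hat\nu(M)=0$ for every $M$ of rank at most $d$. Then $\int\varphi\,d\nu=0$ for the bounded output $\varphi$ of every algorithm that makes at most $d$ products.*

*Proof.* By Fubini's theorem we may fix the random seed. We use induction on $d$. If $d=0$, then $\varphi$ is constant and $\nu$ has total mass $\hat\nu(0)=0$.

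Let $d\ge1$. The first query is fixed. We assume that it is $Hv$, since the case $H^Tu$ is symmetric. Let $\mu$ be the image of $|\nu|$ under $H\mapsto Hv$. Disintegrate $\nu=\int\nu_a\,d\mu(a)$, where $\nu_a$ is a signed measure on $\{H:Hv=a\}$ with total variation at most one.

For every $M$ of rank at most $d-1$ and every $\xi\in\mathbb R^D$,

$$\int e^{i\xi^Ta}\,\hat\nu_a(M)\,d\mu(a)=\hat\nu(M+\xi v^T)=0 .$$

By uniqueness of Fourier transforms, $\hat\nu_a(M)=0$ for $\mu$-almost every $a$. Apply this to a countable dense set of such $M$, and use the continuity of $\hat\nu_a$. It follows that, for almost every $a$, the transform $\hat\nu_a$ vanishes on all matrices of rank at most $d-1$.

After receiving $a$, the algorithm makes at most $d-1$ further products. The induction hypothesis gives $\int\varphi\,d\nu_a=0$. Integrating over $a$ completes the proof. ∎

Put $c_0=-1$ and $c_x=\ell_x^X$ for $x\in X$. Then $\sum_zc_zP(z)=0$ whenever $\deg P\le d$. We show that $\nu=\sum_zc_z\operatorname{Law}(H_z)$ satisfies the hypothesis of Lemma 2.

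**Reduction to a corner.** A matrix of rank at most $d$ can be written as $M=U_0M_0$, where $U_0\in\mathbb R^{D\times d}$ has orthonormal columns. Define

$$C_z=U_0^TH_zH_z^TU_0 .$$

The law of $H_z$ is invariant under rotations on the right. Hence $U_0^TH_z$ has the law of $C_z^{1/2}O$, where $O$ is an independent uniformly distributed $d\times D$ matrix with orthonormal rows. Consequently

$$\mathbb E\,e^{i\operatorname{trace}(M^TH_z)}=\mathbb E\,\psi(C_z)$$

for a bounded function $\psi$ that does not depend on $z$. It suffices to prove that $\sum_zc_z\operatorname{Law}(C_z)=0$.

**The law of the corner.** Let $\Gamma$ be a $D\times d$ standard Gaussian matrix, and put $W=\Gamma^T\Gamma$ and $W_z=\Gamma^T\Delta_z\Gamma$. The frame $\Gamma W^{-1/2}$ is uniformly distributed. Thus $C_z$ has the law of $W^{-1/2}W_zW^{-1/2}$, which is a fixed function of the pair $(W,W_z)$.

The rows of $\Gamma$ are independent, and each eigenvalue of $\Delta_z$ occurs twice. For positive semidefinite $d\times d$ matrices $A_0$ and $A_1$, we therefore have

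$$\mathbb E\,e^{-\frac12\operatorname{trace}(A_0W+A_1W_z)}=\frac{\det(I+A_0+zA_1)}{\prod_{y\in X\cup\{0\}}\det(I+A_0+yA_1)} .$$

The denominator does not depend on $z$, and the numerator is a polynomial in $z$ of degree at most $d$. So the signed measure $\sum_zc_z\operatorname{Law}(W,W_z)$ has zero Laplace transform on an open set, and it vanishes. Its image $\sum_zc_z\operatorname{Law}(C_z)$ vanishes as well. Lemma 2 now gives the theorem. ∎

## B. Proof of Theorem 2

### Part (a)

We may assume that $\Lambda_2$ has at least $d+1$ elements. Let $X\subset\Lambda_2$ be extremal for $E_d(\Lambda_2)$. Then $q\le D=2d+2\le s$.

**The instances.** Choose $[L_1,L_2]\in\mathbb R^{p\times s}$ and $[R_1,R_2]\in\mathbb R^{n\times s}$ with orthonormal columns, where $L_1$ and $R_1$ have $D$ columns. We require the columns of $[R_1,R_2]$ to be orthogonal to $\mathbf e$, and the range of $R_1$ to contain that of $Y$. Write $Y=R_1Y_1$, so that $Y_1$ has orthonormal columns.

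Let $\Delta'$ be the diagonal matrix of the values that remain after two copies of each $x\in X$ are removed from $\Lambda$. Consider the data matrices

$$H=L_1H_zR_1^T+L_2\Delta'^{1/2}R_2^T .$$

A product with $H$ requires one product with $H_z$.

**The test.** Run the algorithm, stopping it after at most $K$ products on every input. Compute $H^TG$ with $q$ more products. Accept if

$$\|Y-\Pi_{H^TG}Y\|_F^2\le\varepsilon q .$$

This test makes at most $d$ products with $H_z$.

For $z=0$, the data set belongs to $\mathcal D(\Lambda)$ and has $J^*=q$. The test accepts exactly when the loss is at most $\varepsilon$, which has probability at least $1/2$.

For $z=x\in X$, let $\mathcal N$ be the kernel of $H_x$. The space $R_1\mathcal N$ is orthogonal to the range of $H^T$. Whatever the algorithm outputs, acceptance therefore implies

$$\|\Pi_{\mathcal N}Y_1\|_F^2\le\varepsilon q .$$

Call the probability of this last event $\pi$.

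**Bounding $\pi$.** Realize the uniform plane $\mathcal N$ as the row space of a $2\times D$ standard Gaussian matrix $F$. The plane is independent of $\|F\|_F$, and Markov's inequality gives $\|F\|_F^2\le4D$ with probability at least $1/2$. Moreover,

$$\|FY_1\|_F^2\le\|F\|_F^2\,\|\Pi_{\mathcal N}Y_1\|_F^2,$$

and the left side has the $\chi^2_{2q}$ distribution. Using $\Pr(\chi^2_{2q}\le u)\le(u/2)^q/q!$ and $q!\ge(q/e)^q$, we obtain

$$\frac\pi2\le\Pr(\chi^2_{2q}\le4D\varepsilon q)\le(2eD\varepsilon)^q\le\big(11(d+1)\varepsilon\big)^q .$$

Theorem 1 and Lemma 1 now give

$$\frac12\le\pi\sum_{x\in X}|\ell_x^X|=\frac{\pi}{E_d(\Lambda_2)},$$

which proves (a).

### Part (b)

We may assume that $E_{2d+1}(\Lambda)>0$. Let $X=\{x_1<\dots<x_{2d+2}\}$ be extremal for it, and let $X'=\{x_1,x_3,\dots,x_{2d+1}\}$. Form $\Lambda'$ from $\Lambda$ by replacing one copy of each $x_{2j}$ with $x_{2j-1}$.

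**This is a rank-one downdate.** The numbers

$$w_j^2=\frac{\prod_{i=1}^{d+1}(x_{2j}-x_{2i-1})}{\prod_{i\ne j}(x_{2j}-x_{2i})},\qquad j=1,\dots,d+1,$$

are positive, because the numerator and denominator have the same number of negative factors. The characteristic polynomial of $\operatorname{diag}(x_2,x_4,\dots,x_{2d+2})-ww^T$ is

$$\prod_j(z-x_{2j})\Big(1+\sum_j\frac{w_j^2}{z-x_{2j}}\Big)=\prod_j(z-x_{2j-1}).$$

Hence $\mathcal D(\Lambda')\subset\mathcal D^-(\Lambda)$. Every element of $X'$ is repeated in $\Lambda'$, so part (a) gives

$$E_d(X')\le4\big(11(d+1)\varepsilon\big)^q .\tag{2}$$

**Comparing $X'$ with $X$.** Fix $y\in X'$. The function $x\mapsto x/|x-y|$ increases as $x>0$ approaches $y$ from either side. Pair each $x\in X'\setminus\{y\}$ with its neighbor in $X$ on the side of $y$. This uses each of $x_2,x_4,\dots,x_{2d}$ once, and each contributes to $|\ell_y^X|$ a factor at least as large as its partner's. The remaining point $x_{2d+2}$ contributes a factor greater than one. Therefore

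$$|\ell_y^{X'}|^2\le|\ell_y^X| .$$

By the Cauchy–Schwarz inequality and Lemma 1,

$$E_d(X')^{-2}=\Big(\sum_{y\in X'}|\ell_y^{X'}|\Big)^2\le(d+1)\sum_{y\in X}|\ell_y^X|=\frac{d+1}{E_{2d+1}(\Lambda)} .$$

Together with (2), this proves (b). ∎

## C. Proof of Theorem 3

Let $\mathcal P$ be the space of $\mathbb R^q$-valued polynomials of degree less than $t$. Its dimension is $N=qt$. Put

$$\eta=4t^2\delta^{-1}E_{N-1}(\Lambda)^{1/q}.$$

**Lemma 3.** *For any nonzero $g_1,\dots,g_s\in\mathbb R^q$, there is $h\in\mathcal P$ with $\|h(0)\|=1$ and $|g_i^Th(\lambda_i)|\le\eta\|g_i\|$ for all $i$.*

*Proof.* Assume $\|g_i\|=1$, and index these vectors by the distinct values $x\in\Lambda$. Consider the functionals $\phi_x(h)=g_x^Th(x)$.

Suppose first that they all vanish on some nonzero $h$. Divide $h$ by the largest power of $\lambda$ that divides it, and normalize. This gives the required polynomial.

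Otherwise choose a set $X\subset\Lambda$ of $N$ points whose functionals have the largest determinant in absolute value. This is the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). Let $(h_x)_{x\in X}$ be the dual basis of $\mathcal P$. By Cramer's rule, $|\phi_y(h_x)|\le1$ for all $y\in\Lambda$. It suffices to show that $\beta=\max_x\|h_x(0)\|$ satisfies $1/\beta\le\eta$.

For $z\notin X$, define an operator $T$ on $\mathcal P$ by $Th_x=\tau_xh_x$, where $\tau_x=x/(x-z)$. Applying each $\phi_x$ shows that

$$T\big((\lambda-z)f\big)=\lambda f\qquad\text{whenever }\deg f\le t-2 .$$

For a constant vector $c$, we have $(Tc)(0)=\rho c$, where $\rho=\sum_x\tau_xh_x(0)g_x^T$.

Write the domain of $T$ as the constants plus the multiples of $\lambda-z$. Write its target as the constants plus the multiples of $\lambda$. The resulting bases differ by a unit triangular matrix, and $T$ is block triangular in them with diagonal blocks $\rho$ and $I$. Hence

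$$\det\rho=\det T=\prod_{x\in X}\tau_x .$$

Expand $\det\rho$ by the Cauchy–Binet formula, bound the minors by Hadamard's inequality, and divide by $\prod_x|\tau_x|$. This gives

$$1\le\binom Nq\beta^q\max_{I\subset X,\ |I|=q}\ \prod_{x\in X\setminus I}|1-z/x| .$$

By continuity the inequality also holds for $z\in X$. By Lemma 1, some $y\in X$ has $1/|\ell_y^X|\le NE_{N-1}(\Lambda)$. Take $z=y$. Only the sets $I$ that contain $y$ give a nonzero product, and each such product is at most $\delta^{-(q-1)}/|\ell_y^X|$.

Since $\binom Nq\le(et)^q$, $\delta\le1$ and $eN^{1/q}\le4t$, we conclude that $1/\beta\le\eta$. ∎

Let $(\lambda_i,u_i)$ be the nonzero eigenpairs of $S$. The vectors $g_i=\Omega^Tu_i$ are independent and standard Gaussian. The space $\mathcal V=S^{1/2}\mathcal K_t(S,\Omega)$ consists of the vectors

$$\sum_j\sqrt{\lambda_j}\,\big(g_j^Tf(\lambda_j)\big)u_j,\qquad f\in\mathcal P .$$

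For each $i$, define

$$\mu_i=\min\Big\{\sum_{j\ne i}\lambda_j\big(g_j^Tf(\lambda_j)\big)^2:\ f\in\mathcal P,\ \|f(\lambda_i)\|=1\Big\}.$$

Choose a minimizer $f_i$ as a measurable function of $(g_j)_{j\ne i}$. Then $g_i^Tf_i(\lambda_i)$ is standard normal. By a union bound and Markov's inequality, with probability at least $1/2$ we have both

$$|g_i^Tf_i(\lambda_i)|\ge\frac1{4s}\ \text{ for all }i,\qquad\sum_j\|g_j\|^2\le4sq .$$

On this event, rescaling the vector associated with $f_i$ gives

$$\operatorname{dist}(u_i,\mathcal V)^2\le16s^2\mu_i/\lambda_i .$$

Take $h$ from Lemma 3 and put $P(\lambda)=h(0)^Th(\lambda)$, so that $P(0)=1$. The definition of $\mu_i$ yields

$$\mu_iP(\lambda_i)^2\le\mu_i\|h(\lambda_i)\|^2\le4sq\,\eta^2\max\Lambda .$$

By (1), the loss is at most

$$\sum_iP(\lambda_i)^2\operatorname{dist}(u_i,\mathcal V)^2\le64\,q\,s^4\kappa\,\eta^2 .$$

Substituting the value of $\eta$ proves the theorem. ∎

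## D. Proof of Theorem 4

Here $Y$ is a unit vector.

**Upper bound.** Let $P$ attain $E_K(\Sigma)$. Starting from $Y$, multiply alternately by $H$ and $H^T$. The squared norm after $k$ products is $Y^T(H^TH)^kY$. So $K$ products determine

$$\hat J=1-Y^TP(H^TH)Y .$$

The component of $Y$ in the kernel of $H$ has squared norm $1-J^*$, and $P(0)=1$. It follows that $|\hat J-J^*|\le E_K(\Sigma)J^*\le E_K(\Sigma)$.

**Lower bound.** Assume $E_K(\Sigma)>0$. Let $X$ be extremal, with $d=K$ and $D=2K+2$. Use the data matrices $H=L_1H_zR_1^T$, with $L_1$ and $R_1$ as in Appendix B. Write $\mathbb E_z$ for expectation under the instance indexed by $z$. Since the kernel of $H_x$ is a uniform plane,

$$\mathbb E_0J^*=1,\qquad\mathbb E_xJ^*=1-2/D\quad(x\in X).$$

Take any estimator with worst-case mean absolute error $R$. Truncating it to $[0,1]$ does not increase this error. Theorem 1 then gives $\mathbb E_0\hat J=\sum_x\ell_x^X\,\mathbb E_x\hat J$. Since $\sum_x\ell_x^X=1$,

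$$\frac2D=\mathbb E_0J^*-\sum_x\ell_x^X\,\mathbb E_xJ^*\le R\Big(1+\sum_x|\ell_x^X|\Big)\le\frac{2R}{E_K(\Sigma)} .$$

Hence $R\ge E_K(\Sigma)/(2K+2)$. ∎
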